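# Optimal Banach Norms for the Resolvent Control of Self-Adjoint Fractional Systems of Order $q\in\,]1,2[$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate controllability of fractional systems of order $1<q<2$ is commonly proved with a control built from $(\beta I+K)^{-1}$, where $K$ is the Gramian on $[0,a]$. We determine the stronger norms in which this control reaches regular targets for every control operator. Let $A$ be positive and self-adjoint with compact resolvent in a Hilbert space $H$. Assume that the counting function of its distinct eigenvalues satisfies $N(r)r^{-1/q}\to D\in[0,\infty]$, and put $a_*=\pi D/\sin(\pi/q)$. If $a>a_*$, the linear part is approximately controllable, and the nonlinear and nonlocal terms are bounded, then the final states converge in the domain of $A^{1-1/(2q)}$ for every target in that domain. When the eigenvalues are simple, this space is optimal among the Banach spaces embedded in $H$ that contain the eigenvectors, while for $a<a_*$ the optimal space is $H$ itself. In particular, on a domain of dimension at least two with simple Dirichlet spectrum, for each nonzero target in $C_c^\infty$, a generic smooth scalar actuator gives final states that are unbounded in every $L^p$, $p>2$.

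**AMS:** 93B05, 35R11, 33E12, 47A52.

## 1. Introduction

Equations of fractional order $q\in(1,2)$ lie between diffusion and wave propagation. For such equations one usually asks that the final state be brought close to a target, so the norm that measures the error is part of the problem.

The standard tool is the resolvent condition of Bashirov and Mahmudov [3]. In a Hilbert space, a linear system with Gramian $K$ is approximately controllable exactly when $\beta(\beta I+K)^{-1}\to0$ strongly as $\beta\to0^+$. The associated control $u_\beta$ is that of the penalized Hilbert uniqueness method [6]. Mahmudov [10] treated reflexive Banach spaces by inserting the nonlinear duality mapping in the resolvent, and Arora, Mohan and Dabas [2] did so for $1<q<2$. Aberqi, Ech-chaffani and Karite [1] considered
$$
\begin{cases}
{}^cD^qz(t)=-Az(t)+f\big(t,z(t),\int_0^tg(t,\tau,z(\tau))\,d\tau\big)+Bu(t),& t\in[0,a],\\
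z(0)+\phi(z)=z_0,\qquad z'(0)+\psi(z)=z_1,
\end{cases}\tag{1.1}
$$
in a Banach space $Z$. They keep the linear formula for $u_\beta$ and assert that the final states converge in $Z$. This raises the question of which Banach norms that formula can deliver.

Related results on regularity need quantitative information about $K$. Dehman and Lebeau [7] and Ervedoza and Zuazua [8] work with exactly controllable reversible systems. Regularization theory in Hilbert scales [11] requires $K$ to be comparable to a power of the operator generating the scale. To our knowledge, no optimal result is available under approximate controllability alone.

We answer the question for self-adjoint $A$, under the spectral assumption in the abstract. Put $\gamma=1-\frac1{2q}$.

- (i) If $a>a_*$, then $\beta(\beta I+K)^{-1}$ is bounded on $\mathcal D(A^\gamma)$, uniformly in both $\beta$ and $B$. For bounded $f,\phi,\psi$, approximate controllability of the linear part in $H$ then gives convergence in $\mathcal D(A^\gamma)$ to targets in that space (Theorem 1).
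- (ii) Suppose that the eigenvalues are simple and that $Z\hookrightarrow H$ contains the eigenvectors. If $Z$ does not contain $\mathcal D(A^\gamma)$, the final states can be unbounded in $Z$, for arbitrarily smooth actuators and targets. If $a<a_*$, this happens for every $Z\ne H$ (Theorem 2).
- (iii) On an interval, convergence in $W_0^{1,p}$ for all regular targets and all approximately controllable systems therefore holds exactly when $p\le 2q/(2-q)$. In higher dimensions, with simple Dirichlet spectrum, even convergence in $L^p$ fails for every $p>2$.

The counterexamples in $L^p$, $2<p<\infty$, are approximately controllable in $L^p$. What fails there is the control formula and the resolvent criterion of [1, Remark 1].

Section 2 collects the tools. Section 3 proves convergence and then its optimality. Three examples follow.

## 2. Preliminaries

Throughout, $1<q<2$, and $H,U$ are real separable Hilbert spaces, complexified when necessary. The space $H$ has infinite dimension, and $B\in\mathcal L(U,H)$. The operator $A$ is self-adjoint with compact resolvent, and its distinct eigenvalues are $0<\lambda_1<\lambda_2<\cdots$. We write
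$$N(r)=\#\{k:\lambda_k\le r\},\qquad \|v\|_\sigma=\|A^\sigma v\|,\qquad H_\sigma=\mathcal D(A^\sigma).$$
The inner product of $L^2(0,a)$ is denoted by $(\cdot,\cdot)$.

Put $m_\lambda(t)=t^{q-1}E_{q,q}(-\lambda t^q)$. We use these standard properties of the Mittag-Leffler functions; see [12, §1.2] and [9, §1.8]:
$$|E_{q,q}(-x)|\le \frac C{(1+x)^{2}},\qquad |E_{q,1}(-x)|+|E_{q,2}(-x)|\le \frac C{1+x}\qquad(x\ge0),\tag{2.1}$$
$$|E_{q,q}(\omega^q)|\le Ce^{\max(\operatorname{Re}\omega,0)}\qquad(|\arg\omega|\le\pi/q),\tag{2.2}$$
$$\int_0^\infty e^{-\omega t}m_\lambda(t)\,dt=\frac1{\omega^q+\lambda}\qquad(\operatorname{Re}\omega>0,\ \lambda>0),\tag{2.3}$$
$$\int_0^\infty x^{s-1}E_{q,q}(-x)\,dx=\frac{\pi}{\sin(\pi s)\,\Gamma(q-qs)}\qquad(0<\operatorname{Re}s<2).\tag{2.4}$$
Formula (2.4) is usually stated for $\operatorname{Re}s<1$. It extends by (2.1) and analytic continuation.

The solution operators are $C_q(t)=E_{q,1}(-t^qA)$, $S_q(t)=tE_{q,2}(-t^qA)$ and $P_q(t)=t^{q-1}E_{q,q}(-t^qA)$. Let $f_z(t)$ denote the nonlinear term in (1.1).

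**Definition 1.** A function $z\in C([0,a],H)$ is a mild solution of (1.1) if
$$z(t)=C_q(t)[z_0-\phi(z)]+S_q(t)[z_1-\psi(z)]+\int_0^tP_q(t-\nu)[f_z(\nu)+Bu(\nu)]\,d\nu .$$

For $v\in H$ put $y_v(t)=B^*P_q(t)v$. The Gramians on $[0,a]$ and $[0,\infty)$ are given by
$$\langle Kv,w\rangle=\int_0^a\langle y_v,y_w\rangle\,dt,\qquad \langle K^\infty v,w\rangle=\int_0^\infty\langle y_v,y_w\rangle\,dt .$$
Set $R_\beta=\beta(\beta I+K)^{-1}$. For a target $z_d$, the control used in [1] is
$$u_\beta(t)=B^*P_q(a-t)(\beta I+K)^{-1}h(z),$$
where
$$h(z)=z_d-C_q(a)[z_0-\phi(z)]-S_q(a)[z_1-\psi(z)]-\int_0^aP_q(a-\nu)f_z(\nu)\,d\nu .$$
We write $z_\beta$ for any mild solution with this feedback. Our results apply to every such solution, and we do not revisit existence. Substitution gives
$$z_\beta(a)=z_d-R_\beta h(z_\beta).\tag{2.5}$$

**Lemma 1.**

(a) The operators $K$ and $K^\infty$ are bounded from $H$ to $H_\gamma$.

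(b) For all $\lambda,\mu>0$, we have $|(m_\mu,m_\lambda)|\le C\lambda^{-2\gamma}$. As $\lambda\to\infty$ with $\mu$ fixed, $\lambda^{2\gamma}(m_\mu,m_\lambda)$ tends to a constant $\ell_q\neq0$ independent of $\mu$.

(c) If $\sum|c_k|<\infty$ and $\sum c_km_{\lambda_k}=0$ on $(0,a)$, then all $c_k$ vanish.

*Proof.* Scaling gives $\int_0^\infty m_\lambda^2\,dt=C\lambda^{-2\gamma}$. Hence $\int_0^\infty\|y_v\|^2dt\le C\|B\|^2\|v\|_{-\gamma}^2$, which proves (a).

The same scaling gives
$$\lambda^{2\gamma}(m_\mu,m_\lambda)=\frac1q\int_0^{\lambda a^q}x^{2\gamma-1}E_{q,q}(-\mu x/\lambda)E_{q,q}(-x)\,dx .$$
Since $1<2\gamma<2$, part (b) follows from (2.1), dominated convergence and (2.4), with $\ell_q=-\sin(\pi q)/(q\sin(\pi/q))$.

By (2.2), the series in (c) is holomorphic in a sector around $(0,\infty)$, so it vanishes for all $t>0$. By (2.3), the meromorphic function $\sum c_k/(\zeta+\lambda_k)$ vanishes, and so do its residues. ∎

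We finally recall a classical result on canonical products [5, §4.1]. If $N(r)r^{-1/q}\to D<\infty$, then $\Pi(\zeta)=\prod_k(1+\zeta/\lambda_k)$ is entire of order at most $1/q$. On each ray with $|\arg\omega|<\pi/q$, it satisfies
$$\log|\Pi(\omega^q)|=\frac{\pi D}{\sin(\pi/q)}\operatorname{Re}\omega+o(|\omega|)\qquad(|\omega|\to\infty).\tag{2.6}$$

## 3. Main result

### 3.1. Assumptions on data

Each statement specifies which of the following assumptions it uses.

- $(\mathcal H_1)$ The limit $D=\lim_{r\to\infty}N(r)r^{-1/q}$ exists in $[0,\infty]$. We then put $a_*=\pi D/\sin(\pi/q)$.
- $(\mathcal H_2)$ The linear system is approximately controllable in $H$. Equivalently, $K$ is injective.
- $(\mathcal H_3)$ The maps $f,g,\phi,\psi$ are continuous, and $f,\phi,\psi$ have bounded ranges in $H$.
- $(\mathcal H_4)$ The eigenvalues of $A$ are simple. We then denote the normalized eigenvectors by $e_k$.

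### 3.2. Convergence for $a>a_*$

In this subsection, constants do not depend on $B$, $U$ or $\beta$.

For first order systems, the Lyapunov equation makes the infinite-horizon Gramian accretive in $H_{\pm1/2}$. The next lemma is a fractional substitute for that fact. Put
$$\mathcal N(v)^2=\int_{\mathbb R}e^{-(2-q)\pi|\eta|}\,\|B^*A^{-2\gamma+i\eta}v\|^2\,d\eta .$$

**Lemma 2.** There is $c>0$, depending only on $q$, such that
$$\langle K^\infty v,A^{-2\gamma}v\rangle\ge c\,\mathcal N(v)^2\qquad(v\in H).$$

*Proof.* By continuity we may take $v$ to be a finite sum of eigenvectors. With $\chi(x)=e^{\gamma x}E_{q,q}(-e^x)$ we have
$$m_\lambda(t)=\lambda^{-\gamma}t^{-1/2}\chi(\log\lambda+q\log t).$$
The Fourier transform of $\chi$ is (2.4) at $s=\gamma-i\eta$. Since $|\Gamma(\frac12+iq\eta)|^2=\pi/\cosh(\pi q\eta)$, Plancherel's theorem gives
$$\int_0^\infty m_\lambda m_\mu\,dt=\frac{(\lambda\mu)^{-\gamma}}q\int_{\mathbb R}M(\eta)\Big(\frac\lambda\mu\Big)^{i\eta}d\eta,\qquad M(\eta)=\frac{\cosh(\pi q\eta)}{\cosh(2\pi\eta)-\cos(\pi/q)} .$$
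The singularities of $M$ at $\pm i/(2q)$ are removable. Thus $M$ is holomorphic for $|\operatorname{Im}\eta|<\gamma$. It decays exponentially as $|\operatorname{Re}\eta|\to\infty$, uniformly in this strip.

Let $0<\sigma<\gamma$. Multiply the last identity by $\frac12(\lambda^{-2\sigma}+\mu^{-2\sigma})$, and shift the contour by $\pm i\sigma$ in the two terms. Summing over the spectral components of $v$ yields
$$\langle K^\infty v,A^{-2\sigma}v\rangle=\frac1q\int_{\mathbb R}\operatorname{Re}M(\eta+i\sigma)\,\|B^*A^{-\gamma-\sigma+i\eta}v\|^2\,d\eta .\tag{3.1}$$

Put $x=\pi\eta$ and $\theta=\pi(1-1/q)$, so that $0<\theta<\pi/2$ and $q\theta<\pi$. Factoring the denominator of $M$ gives
$$M(\eta+i\gamma)=\frac{\sinh q(x+i\theta)}{2i\,\sinh x\,\sinh(x+i\theta)} .$$
The principal part of $M(\eta)$ at $i\gamma$ is therefore a positive multiple of $(\gamma+i\eta)^{-1}$, which has positive real part in the strip. So $\operatorname{Re}M$ is bounded below in the strip near this pole. By Fatou's lemma, (3.1) holds at $\sigma=\gamma$ with "$\ge$" in place of "$=$".

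For real $\eta\ne0$,
$$\operatorname{Re}M(\eta+i\gamma)=\frac{\cosh(qx)\,\sin\theta\,\sin q\theta}{2(\sinh^2x+\sin^2\theta)}\Big(\cot\theta-\frac{\tanh qx}{\tanh x}\cot q\theta\Big).$$
Since $1\le\tanh(qx)/\tanh x\le q$, the bracket is at least $\min(\cot\theta,\ \cot\theta-q\cot q\theta)$. This number is positive because $t\cot t$ decreases strictly on $(0,\pi)$. Hence $\operatorname{Re}M(\eta+i\gamma)\ge ce^{-(2-q)\pi|\eta|}$. ∎

To pass to a finite horizon, we must estimate $y_v$ on $(a,\infty)$. The time $a_*$ enters here.

**Lemma 3.** Assume $(\mathcal H_1)$ and let $a'>a_*$. There are $\alpha\in(0,\pi/2)$, $\delta>0$ and $C$ with the following property. Consider finite sums with coefficients in $U$,
$$y=\sum_{k\ge1} c_km_{\lambda_k},\qquad \Phi(\zeta)=c_0+\sum_{k\ge1}\frac{c_k}{\zeta+\lambda_k}.$$
If $\|\Phi(\omega^q)\|\le|\omega|+|\omega|^{-1}$ for $|\arg\omega|\le\alpha$, then
$$\|y(a'+\tau)\|\le C/|\tau|\qquad(|\arg\tau|\le\delta).$$

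*Proof.* Fix $\alpha'\in(\pi/2,\pi/q)$ and put $\kappa=1/\cos\frac{\pi}{2q}$. Choose $\varepsilon>0$, and then $\alpha\in(\frac\pi{2q},\frac\pi2)$, such that
$$(1+\kappa)\varepsilon\le(a'-a_*)|\cos\alpha'|,\qquad a_*\cos\alpha<\varepsilon .$$
The function $F(\zeta)=\zeta\Phi(\zeta)\Pi(\zeta)$ is entire of order at most $1/q$. For $\zeta=\omega^q$ with $|\arg\omega|\le\alpha$, the hypothesis gives
$$\|F(\zeta)\|\le(|\omega|^{q+1}+|\omega|^{q-1})\,|\Pi(\zeta)|.$$
By (2.6), $\|F(\zeta)\|\le Ce^{\varepsilon|\omega|}$ on the rays $\arg\zeta=\pm q\alpha$.

The complementary sector has opening less than $\pi$, and $\kappa\operatorname{Re}(-\zeta)^{1/q}\ge|\omega|$ in it. Apply the Phragmén–Lindelöf principle there to $F(\zeta)\exp(-\kappa\varepsilon(-\zeta)^{1/q})$. We obtain $\|F(\zeta)\|\le Ce^{\kappa\varepsilon|\omega|}$ in that sector.

These bounds give $\|\Phi\|\le C$ on the circle $|\zeta|=\lambda_1/2$, and hence inside it. Together with (2.6), they give
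$$\|\Phi(\omega^q)\|\le Ce^{(a_*|\cos\alpha'|+(1+\kappa)\varepsilon)|\omega|}\le Ce^{-a'\operatorname{Re}\omega}\qquad(\arg\omega=\pm\alpha').$$
Let $\mathcal C$ be the union of these two rays, oriented upwards. Inverting (2.3), we have
$$y(t)=\frac1{2\pi i}\int_{\mathcal C}e^{\omega t}\Phi(\omega^q)\,d\omega,$$
because the constant $c_0$ contributes nothing. Take $\delta=\frac12(\alpha'-\frac\pi2)$. For $t=a'+\tau$ with $|\arg\tau|\le\delta$, the integrand has norm at most $Ce^{-|\omega||\tau|\sin\delta}$. Integration completes the proof. ∎

The first estimate below is a Mittag-Leffler counterpart of Schwartz's theorem on sums of real exponentials [13].

**Lemma 4.** Assume $(\mathcal H_1)$ and $a>a_*$. For all $v\in H$,
$$\int_a^\infty\|y_v\|^2dt\le C\langle Kv,v\rangle,\qquad \int_a^\infty\|y_v\|^2dt\le C\langle K^\infty v,A^{-2\gamma}v\rangle .$$

*Proof.* Fix $a'\in(a_*,a)$. We may again take $v$ to be a finite sum of eigenvectors.

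By taking coordinates in $U$, it suffices to prove the first estimate for scalar sums $y=\sum c_km_{\lambda_k}$. Suppose it fails. Then there are such sums $y_n$ with $\|y_n\|_{L^2(0,\infty)}=1$ and $\|y_n\|_{L^2(0,a)}\to0$. Their Laplace transforms are bounded by $(2\operatorname{Re}\omega)^{-1/2}$, so Lemma 3 gives $|y_n(a'+\tau)|\le C/|\tau|$ in a fixed sector.

By Montel's theorem, a subsequence converges locally uniformly in that sector. The limit vanishes on $(a',a)$, hence identically. Dominated convergence gives $\|y_n\|_{L^2(a,\infty)}\to0$ along the subsequence, which is a contradiction.

For the second estimate, take $\Phi(\zeta)=B^*[(\zeta+A)^{-1}-A^{-1}]v$. Since $1<2\gamma<2$, Mellin inversion gives
$$\Phi(\zeta)=\frac12\int_{\mathbb R}\frac{\zeta^{s-1}}{\sin\pi s}\,B^*A^{-s}v\,d\eta,\qquad s=2\gamma-i\eta,\quad|\arg\zeta|<\pi .$$
For $|\arg\omega|\le\alpha$, the Cauchy–Schwarz inequality yields
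$$\|\Phi(\omega^q)\|\le C|\omega|^{q-1}\mathcal N(v)\Big(\int_{\mathbb R}e^{-q(\pi-2\alpha)|\eta|}d\eta\Big)^{1/2}.$$
By Lemma 3, $\|y_v(t)\|\le C\mathcal N(v)/(t-a')$ for $t>a'$. Square, integrate over $(a,\infty)$, and apply Lemma 2. ∎

**Theorem 1.** Assume $(\mathcal H_1)$ and $a>a_*$. There is a constant $C$, depending only on $q$, $a$ and $(\lambda_k)$, such that for every $B$ and every $\beta>0$,
$$\|R_\beta h\|_\gamma\le\|h\|_\gamma+C\|h\|\qquad(h\in H_\gamma).\tag{3.2}$$
Assume also $(\mathcal H_2)$ and $(\mathcal H_3)$. If $0\le\sigma\le\gamma$, $z_0,z_1\in H$ and $z_d\in H_\sigma$, then
$$\|z_\beta(a)-z_d\|_\sigma\to0\qquad\text{as }\beta\to0^+ .$$

*Proof.* **Step I: the uniform bound.** Let $x\in H$, and put
$$v=(\beta I+K)^{-1}h,\qquad w=(\beta I+K^\infty)^{-1}x.$$
Pairing the equation for $w$ with $A^{-2\gamma}w$ gives
$$\beta\|w\|_{-\gamma}^2+\langle K^\infty w,A^{-2\gamma}w\rangle\le\|x\|_{-\gamma}\|w\|_{-\gamma}.$$
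Both terms on the left are nonnegative by Lemma 2. Hence
$$\beta\|w\|_{-\gamma}\le\|x\|_{-\gamma},\qquad \beta\langle K^\infty w,A^{-2\gamma}w\rangle\le\|x\|_{-\gamma}^2.$$
Similarly, $\beta\langle Kv,v\rangle\le\|h\|^2$. Now
$$\langle R_\beta h,x\rangle=\beta\langle v,(\beta I+K^\infty)w\rangle=\beta\langle h,w\rangle+\beta\int_a^\infty\langle y_v,y_w\rangle\,dt .$$
Apply the first estimate of Lemma 4 to $v$ and the second to $w$. This gives
$$|\langle R_\beta h,x\rangle|\le(\|h\|_\gamma+C\|h\|)\,\|x\|_{-\gamma},$$
which proves (3.2). Since $R_\beta$ is a contraction on $H$, interpolation shows that it is uniformly bounded on $H_\sigma$.

**Step II: strong convergence.** By $(\mathcal H_2)$, $R_\beta\to0$ strongly in $H$. By Lemma 1(a), $R_\beta Kv=KR_\beta v\to0$ in $H_\sigma$ for every $v\in H$.

For $h\in H_\sigma$, Step I implies that $R_\beta h\to0$ weakly in $H_\sigma$. Since $h-R_\beta h\in K(H)$, the subspace $K(H)$ is weakly dense, and hence dense, in $H_\sigma$. Thus $R_\beta\to0$ strongly in $H_\sigma$, and uniformly on its compact subsets.

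**Step III: the nonlocal system.** Fix $\sigma'\in(\gamma,1)$. By (2.1), $C_q(a)$ and $S_q(a)$ are bounded from $H$ to $H_1$, and
$$\|A^{\sigma'}P_q(t)\|\le Ct^{q(1-\sigma')-1}.$$
By $(\mathcal H_3)$, the vectors $h(z_\beta)-z_d$ are bounded in $H_{\sigma'}$. So the vectors $h(z_\beta)$ lie in a compact subset of $H_\sigma$. The conclusion follows from (2.5) and Step II. ∎

### 3.3. Divergence in smaller spaces

We now assume $(\mathcal H_4)$ and take
$$f=\phi=\psi=0,\qquad z_0=z_1=0,\qquad U=\mathbb R,\qquad Bu=ub,\quad b=\sum b_ke_k.\tag{3.3}$$
The Gramian $K_b$ has entries $b_ib_j(m_{\lambda_i},m_{\lambda_j})$, and
$$z_\beta(a)=K_b(\beta I+K_b)^{-1}z_d.$$

For a finite set $S$ of indices, let $Q_S$ be the orthogonal projection onto $\operatorname{span}\{e_i:i\in S\}$. For $j\notin S$, let $r_j$ be the component of $m_{\lambda_j}$ orthogonal to $\operatorname{span}\{m_{\lambda_i}:i\in S\}$ in $L^2(0,a)$. It is nonzero by Lemma 1(c).

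The next lemma is a form of the familiar limit of heavily weighted least squares [14].

**Lemma 5.** Let $S,\Lambda$ be disjoint finite sets. Let $b^S$ have nonzero coordinates exactly on $S$, and put $b=b^S+\sqrt\beta\sum_{j\in\Lambda}c_je_j$. Then, as $\beta\to0^+$,
$$K_b(\beta I+K_b)^{-1}z_d\longrightarrow Q_Sz_d+G(I+G)^{-1}Q_\Lambda z_d,\tag{3.4}$$
where $G=\big(c_ic_j(r_i,r_j)\big)_{i,j\in\Lambda}$. All these vectors lie in $\operatorname{span}\{e_j:j\in S\cup\Lambda\}$.

*Proof.* The operator $K_b$ vanishes on the orthogonal complement of this span. On the span,
$$(I+K_b/\beta)^{-1}=\begin{pmatrix}\sqrt\beta I&0\\0&I\end{pmatrix}\begin{pmatrix}\beta I+X&Y\\Y^T&I+W\end{pmatrix}^{-1}\begin{pmatrix}\sqrt\beta I&0\\0&I\end{pmatrix}.$$
Here $X,Y,W$ are the blocks of the Gram matrix of the functions $b_i^Sm_{\lambda_i}$ $(i\in S)$ and $c_jm_{\lambda_j}$ $(j\in\Lambda)$. The block $X$ is invertible, and $W-Y^TX^{-1}Y=G$. So the displayed matrix tends to $\operatorname{diag}(0,(I+G)^{-1})$. Subtracting it from the identity gives (3.4). ∎

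Below the critical time, any finite family of the functions $r_j$ can be made almost parallel.

**Lemma 6.** Assume $(\mathcal H_1)$ and $a<a_*$. Fix a finite set $\Lambda$, and take $S=\{1,\dots,n\}\setminus\Lambda$. For $j,k\in\Lambda$,
$$\operatorname{dist}\big(r_j/\|r_j\|,\ \mathbb Rr_k\big)\to0\qquad\text{as }n\to\infty .$$

*Proof.* We first show that $\{m_{\lambda_i}:i\notin\Lambda\}$ is complete in $L^2(0,a)$. Let $u$ be orthogonal to this family. The entire function
$$F(\zeta)=\int_0^at^{q-1}E_{q,q}(\zeta t^q)\,u(t)\,dt$$
vanishes at $-\lambda_i$ for $i\notin\Lambda$. By (2.2), $|F(\omega^q)|\le Ce^{a\max(\operatorname{Re}\omega,0)}$.

If $D=\infty$, Jensen's formula forces $F=0$. If $D<\infty$, divide $F$ by $\prod_{i\notin\Lambda}(1+\zeta/\lambda_i)$. By Hadamard's factorization, the quotient is entire of order at most $1/q<1$. By (2.6) and $a<a_*$, it tends to zero at both ends of the imaginary axis. The Phragmén–Lindelöf principle and Liouville's theorem again give $F=0$.

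The Taylor coefficients of $F$ now show that $t^{q-1}u(t)$ is orthogonal to all polynomials in $t^q$. Hence $u=0$, and the family is complete.

Let $\mathcal P_n$ be the orthogonal projection onto $\{m_{\lambda_i}:i\in S\}^\perp$. Completeness means that $\mathcal P_n\to0$ strongly. The Volterra operator $Vu=m_{\lambda_k}*u$ is compact on $L^2(0,a)$, so $\|\mathcal P_nV\|\to0$. By (2.3),
$$Vm_{\lambda_i}=\frac{m_{\lambda_i}-m_{\lambda_k}}{\lambda_k-\lambda_i}\qquad(i\ne k).$$
Since $r_j-m_{\lambda_j}\in\operatorname{span}\{m_{\lambda_i}:i\in S\}$, it follows for $j\ne k$ that
$$(\lambda_k-\lambda_j)\mathcal P_nVr_j\in r_j+\mathbb Rr_k.$$
Therefore $\operatorname{dist}(r_j,\mathbb Rr_k)\le|\lambda_k-\lambda_j|\,\|\mathcal P_nV\|\,\|r_j\|$. ∎

Call a Banach space $Z$ *admissible* if it is continuously embedded in $H$ and contains every $e_k$. Choose weights $\rho_k\ge1$ with $\|e_k\|_Z=O(\rho_k)$, and let
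$$\mathcal B_\rho=\Big\{b=\sum b_ke_k:\ \sum\rho_k|b_k|<\infty\Big\}.$$
This Banach space embeds continuously in $Z$. The weights may grow arbitrarily fast, so its elements can be as smooth as we wish.

**Theorem 2.** Assume $(\mathcal H_4)$ and (3.3). Let $Z$ be admissible, and let $z_d\in H$ not be a finite sum of eigenvectors. Suppose that either

- (i) $H_\gamma\not\subset Z$, with $a>0$ arbitrary; or
- (ii) $(\mathcal H_1)$ holds, $a<a_*$, and $Z\ne H$.

Then, for all $b$ in a dense $G_\delta$ subset of $\mathcal B_\rho$, the reachable states are dense in the closed span of $(e_k)$ in $Z$, and yet
$$\limsup_{\beta\to0^+}\|z_\beta(a)\|_Z=\infty .$$

*Proof.* **Step I: reduction to finite matrices.** The vectors $b$ with all $b_k\ne0$ form a dense $G_\delta$ set. For such $b$, suppose that $z^*\in Z^*$ annihilates the reachable states. Then $\sum b_kz^*(e_k)m_{\lambda_k}=0$ on $(0,a)$, so $z^*(e_k)=0$ for all $k$ by Lemma 1(c). This proves the density assertion.

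The map $b\mapsto K_b$ is continuous from $\mathcal B_\rho$ to $\mathcal L(H,\mathcal B_\rho)$. Hence the sets
$$\mathcal O_L=\{b:\ \|K_b(\beta I+K_b)^{-1}z_d\|_Z>L\ \text{ for some }0<\beta<1/L\},\qquad L=1,2,\dots,$$
are open. By Baire's theorem, it suffices to show that each of them meets any given nonempty open set $\mathcal U\subset\mathcal B_\rho$.

The set $\mathcal U$ contains a vector whose support is $S_0=\{1,\dots,n_0\}$ for some $n_0$. It therefore contains a vector with support $S$ for every finite $S\supset S_0$. By Lemma 5, it is enough to prove that the limits in (3.4) are unbounded in $Z$ as $S\supset S_0$, $\Lambda$ and $(c_j)$ vary.

**Step II: isolating one column.** Take an index $k>n_0$ with $\langle z_d,e_k\rangle\ne0$. Let $\Lambda=\{k\}\cup\Lambda'$ with $k\notin\Lambda'$, and let $c_k=\pm1/\|r_k\|$. Then
$$G=\begin{pmatrix}1&\pm x^T\\\pm x&G'\end{pmatrix},\qquad x=\sum_{j\in\Lambda'}\frac{c_j(r_j,r_k)}{\|r_k\|}\,e_j .$$
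The diagonal blocks of $G(I+G)^{-1}$ do not depend on the sign. Its off-diagonal column is $\pm\xi$, where
$$\xi=\frac{(I+G')^{-1}x}{2-x^T(I+G')^{-1}x}.$$
Since $G\ge0$, the denominator lies in $(0,2]$ and $\|\xi\|\le1$.

Half the difference of the two limits (3.4) is $\langle z_d,e_k\rangle\xi+\langle z_d,\xi\rangle e_k$. So one of the two limits has $Z$-norm at least
$$\tfrac12|\langle z_d,e_k\rangle|\,\|(I+G')^{-1}x\|_Z-\|z_d\|\,\|e_k\|_Z .$$
It remains to make $\|(I+G')^{-1}x\|_Z$ arbitrarily large for one fixed such $k$.

**Step III: case (i).** Take $S=S_0$, and write
$$r_i=m_{\lambda_i}-\sum_{l\in S}\alpha_{il}m_{\lambda_l}.$$
By Lemma 1(b), $\alpha_{il}\to0$ as $i\to\infty$. Since $(r_i,r_j)=(r_i,m_{\lambda_j})$, the same lemma and symmetry give
$$|(r_i,r_j)|\le C\max(\lambda_i,\lambda_j)^{-2\gamma},\qquad \lim_{j\to\infty}\lambda_j^{2\gamma}(r_i,r_j)=\ell_q\Big(1-\sum_{l\in S}\alpha_{il}\Big).\tag{3.5}$$
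The target has infinitely many nonzero coordinates. We can thus fix $k$ as in Step II for which this limit, with $i=k$, is nonzero. Then fix $n_1>k$ such that $|(r_k,r_j)|\ge c\lambda_j^{-2\gamma}$ for $j\ge n_1$.

Let $\Lambda'=\{n_1,\dots,n\}$. Let $w=\sum_{j\in\Lambda'}w_je_j$ maximize $\|w\|_Z$ subject to $\|w\|_\gamma=1$, and call the maximum $\mu_n$. Then $\mu_n\to\infty$. Otherwise the expansion of every element of $H_\gamma$ would converge in $Z$, contrary to (i).

For $j\in\Lambda'$ choose $c_j=\varepsilon w_j\|r_k\|/(r_j,r_k)$. Then $x=\varepsilon w$ and $|c_j|\le C\varepsilon\lambda_j^{2\gamma}|w_j|$. By (3.5),
$$|\lambda_i^\gamma G'_{ij}\lambda_j^{-\gamma}|\le C\varepsilon^2\,(\lambda_i^\gamma|w_i|)\,(\lambda_j^\gamma|w_j|).$$
So the operator norm of $G'$ with respect to $\|\cdot\|_\gamma$ is at most $C\varepsilon^2$, with $C$ independent of $n$. Fix $\varepsilon>0$ with $C\varepsilon^2\le1/3$. The Neumann series gives
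$$\|(I+G')^{-1}x-x\|_\gamma\le\varepsilon/2.$$
This difference is supported in $\Lambda'$, so its $Z$-norm is at most $\varepsilon\mu_n/2$. Hence $\|(I+G')^{-1}x\|_Z\ge\varepsilon\mu_n/2\to\infty$.

**Step IV: case (ii).** Fix any $k$ as in Step II. Since $Z\ne H$, there are finite sums $w=\sum_{j>k}w_je_j$ with $\|w\|=1$ and $\|w\|_Z$ arbitrarily large. Fix one, and let $\Lambda'$ be its support.

Take $S=\{1,\dots,n\}\setminus\Lambda$. For $j\in\Lambda'$ put $c_j=\pm w_j/\|r_j\|$, with the sign of $(r_j,r_k)$. By Lemma 6,
$$\big\|c_jr_j-w_jr_k/\|r_k\|\big\|\to0\qquad(n\to\infty).$$
Thus $x\to w$ and $G'\to ww^T$ in a fixed finite-dimensional space. It follows that $(I+G')^{-1}x\to w/2$ in $Z$. Since $\|w\|_Z$ is arbitrarily large, the proof is complete. ∎

### 3.4. The optimal space

**Theorem 3.** Assume $(\mathcal H_1)$, $(\mathcal H_4)$ and $a\ne a_*$. Put
$$X_a=\begin{cases}H_\gamma,&a>a_*,\\ H,&a<a_*.\end{cases}$$
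For an admissible Banach space $Z$, the following are equivalent.

- (a) $X_a\subset Z$.
- (b) For every system (1.1) satisfying $(\mathcal H_2)$ and $(\mathcal H_3)$, and every $z_d\in Z\cap\bigcap_{\sigma>0}H_\sigma$, we have $z_\beta(a)\to z_d$ in $Z$.

*Proof.* If (a) holds, the inclusion is continuous by the closed graph theorem. For $a>a_*$, (b) follows from Theorem 1. For $a<a_*$ we have $Z=H$. Then $R_\beta\to0$ strongly in $H$ by $(\mathcal H_2)$, and Step III of the proof of Theorem 1 applies with $\sigma=0$.

If (a) fails, apply Theorem 2 with $\rho_k=e^{\lambda_k}+\|e_k\|_Z$ and $z_d=\sum2^{-k}\rho_k^{-1}e_k$. The resulting system satisfies $(\mathcal H_2)$ and $(\mathcal H_3)$, and it violates (b). ∎

## Examples

**1. An interval.** As in the example of [1], let $A=-\partial_y^2$ on $L^2(0,\pi)$ with Dirichlet conditions. Then $\lambda_k=k^2$, so $a_*=0$, and $H_\gamma=H^{2-1/q}(0,\pi)\cap H_0^1(0,\pi)$.

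By Lemma 1(c), $(\mathcal H_2)$ holds whenever $B^*e_k\ne0$ for all $k$. This covers the control operator of [1], and also multiplication by the indicator of any set of positive measure. For these operators, under $(\mathcal H_3)$ and for every $a>0$, the final states converge in $H^{2-1/q}$ to any target in $H_\gamma$. In particular, they converge uniformly.

By the sharp Sobolev embedding, $H_\gamma\subset W_0^{1,p}(0,\pi)$ exactly when
$$p\le\frac{2q}{2-q}.$$
This is therefore the exact range in which statement (b) of Theorem 3 holds for $Z=W_0^{1,p}(0,\pi)$.

**2. Higher dimensions.** Let $A$ be the Dirichlet Laplacian on a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$, $d\ge2$, with simple spectrum. The rectangle $(0,\pi)\times(0,2^{-1/4}\pi)$ is one such domain. Weyl's law gives $a_*=\infty$.

Fix $a>0$ and a nonzero $z_d\in C_c^\infty(\Omega)$. The eigenfunctions are real analytic, so $z_d$ is not a finite sum of them. Since $\|e_k\|_\infty\le C\lambda_k^{d/4}$, we may take $\rho_k=e^{\lambda_k}$. Apply Theorem 2(ii) to $Z=L^{2+1/n}(\Omega)$ for each $n$, and intersect the resulting sets. For a generic $b\in\mathcal B_\rho$,
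$$\limsup_{\beta\to0^+}\|z_\beta(a)\|_{L^p(\Omega)}=\infty\qquad\text{for every }p>2 .$$

For $2<p<\infty$, the eigenfunctions span a dense subspace of $L^p(\Omega)$. By Step I of the proof of Theorem 2, these systems are approximately controllable in $L^p(\Omega)$. The Laplacian on that space is sectorial of angle zero with compact resolvent, so the solution operators are compact and norm continuous for $t>0$; see [4]. Hence neither the bound $\|(\beta I+K)^{-1}\|\le1/\beta$ nor the criterion of [1, Remark 1] extends to these spaces.

**3. A finite critical time.** Let $A$ be the spectral power $(-\partial_y^2)^{q/2}$ on $L^2(0,\pi)$, so that the orders in time and space agree. Then $\lambda_k=k^q$, $D=1$, and
$$a_*=\frac{\pi}{\sin(\pi/q)}.$$
Every scalar actuator with all $b_k\ne0$ gives approximate controllability in every positive time. Nevertheless, the optimal space in Theorem 3 is $L^2(0,\pi)$ for $a<a_*$ and $H_0^{q-1/2}(0,\pi)$ for $a>a_*$.

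## Conclusion

For self-adjoint generators satisfying $(\mathcal H_1)$ and $(\mathcal H_4)$, we have found the smallest admissible Banach space in which the resolvent control reaches regular targets for every system satisfying $(\mathcal H_2)$ and $(\mathcal H_3)$. It is $\mathcal D(A^{1-1/(2q)})$ above the time $a_*=\pi D/\sin(\pi/q)$, and the Hilbert state space below it. At $a=a_*$, Theorem 2(i) still applies, but we have not determined the optimal space. The counterexamples use generic scalar actuators, and a particular control operator may allow convergence in a stronger norm.
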